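# Global Convergence of a Spectral Conjugate Gradient Method on C¹ Functions with a Bounded Level Set: All Gradient Norm Sequences in Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Deng, Chen and Wan proved that a spectral PRP conjugate gradient algorithm with a Wolfe-type line search satisfies $\liminf\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz continuous. We remove the Lipschitz assumption and strengthen the conclusion. For a $C^1$ function with a bounded level set, the gradient norms of every infinite run are bounded, differ by a null sequence from a sequence with square-summable increments, and satisfy

$$\sum_{j<k}\|g_j\|=o\Big(\sum_{j<k}\log\big(2+\|g_{j+1}\|/\|g_j\|\big)\Big).$$

In every dimension $n\ge3$ the converse also holds: each positive sequence with these three properties is exactly the sequence of gradient norms for some coercive $C^1$ function and some stepsizes accepted by the line search. The converse fails for $n\le2$, and it fails if a Lipschitz gradient is required.

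**Keywords:** unconstrained optimization, conjugate gradient, global convergence, prescribed convergence curve

**2020 Mathematics Subject Classification:** 90C30, 90C26, 65K05

## 1 Introduction

We study the problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

for a continuously differentiable function $f:R^n\to R$ with gradient $g$. A conjugate gradient method produces iterates $x_{k+1}=x_k+\alpha_kd_k$, where the direction $d_k$ combines $g_k=g(x_k)$ with the preceding direction. With $y_k=g_{k+1}-g_k$, the Polak-Ribière-Polyak (PRP) coefficient [10], [11] of the preceding direction is

$$\beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}. \tag{1.2}$$

Wan, Yang and Wang [14] proposed the spectral variant

$$d_0=-g_0,\qquad d_k=-\theta_kg_k+\beta_k^{PRP}d_{k-1},\qquad 
\theta_k=\frac{d_{k-1}^Ty_{k-1}}{\|g_{k-1}\|^2}-\frac{(d_{k-1}^Tg_k)(g_k^Tg_{k-1})}{\|g_k\|^2\|g_{k-1}\|^2}, \tag{1.3}$$

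together with the line search conditions

$$\begin{cases}f(x_k)-f(x_k+\alpha_kd_k)\ge\rho\alpha_k^2\|d_k\|^2,\\ g(x_k+\alpha_kd_k)^Td_k\ge-2\sigma\alpha_k\|d_k\|^2.\end{cases} \tag{1.4}$$

The direction (1.3) coincides with the two-term PRP direction of Cheng [2]. Since our questions are asymptotic, we state the algorithm with zero tolerance.

**Algorithm 1 (Spectral PRP algorithm of [14]).**

**Step 0** Fix $0<\rho<\sigma<1$ and $x_0\in R^n$, and put $k:=0$.

**Step 1** Stop if $g_k=0$. If not, form $d_k$ from (1.2) and (1.3).

**Step 2** Take any $\alpha_k>0$ satisfying (1.4).

**Step 3** Put $x_{k+1}:=x_k+\alpha_kd_k$, increase $k$ by one, and go to Step 1.

The analysis in [14] uses the hypothesis $0<g_k^Tg_{k-1}\le2\|g_k\|^2$. Deng, Chen and Wan [3, Theorem 2.5] dispensed with it. They proved

$$\liminf_{k\to\infty}\|g_k\|=0 \tag{1.5}$$

for a bounded level set and a Lipschitz gradient. Stronger statements are known for other directions. For example, Li, Ni and Zhang [8] obtain $\|g_k\|\to0$ without a Lipschitz condition by truncating a PRP-type coefficient, so that the angle between $d_k$ and $-g_k$ stays away from $\pi/2$. Algorithm 1 has no such safeguard. On the negative side, Powell [13] showed that the PRP method with other stepsizes can violate (1.5). Recent counterexamples for related methods under Wolfe conditions are given in [4] and [9].

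These works prove or refute one convergence property at a time. We ask instead which sequences $\{\|g_k\|\}$ Algorithm 1 can generate. The question is modelled on the theorem of Greenbaum, Pták and Strakoš [6] that GMRES can follow any nonincreasing convergence curve. We answer it for $C^1$ functions with a bounded level set in every dimension $n\ge3$, with all stepsizes satisfying (1.4) allowed. The necessary conditions imply (1.5) without any Lipschitz assumption. Their sufficiency shows that, in this class, no stronger statement about the sequence $\{\|g_k\|\}$ is true. We know of no earlier characterization of this kind for a nonlinear conjugate gradient method.

Section 2 states the results, Section 3 contains the proofs, and Section 4 closes with some remarks.

## 2 Main results

Throughout, $f\in C^1(R^n)$ and the constants $0<\rho<\sigma<1$ are arbitrary but fixed.

**Assumption 1.** The set $\Omega=\{x\in R^n: f(x)\le f(x_0)\}$ is bounded.

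The second assumption of [3] appears only in Corollary 2.9 and Proposition 2.10.

**Assumption 2.** There is $L>0$ with $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\Omega$.

A *run* is an infinite sequence generated by Algorithm 1, so that $g_k\neq0$ for all $k$. For a run we write

$$\gamma_k=\|g_k\|,\qquad h_k=g_k/\gamma_k,\qquad w_k=d_k/\gamma_k,\qquad v_k=d_k/\|d_k\|,\qquad s_k=\alpha_k\|d_k\|.$$

Then (1.4) reads

$$f(x_k)-f(x_{k+1})\ge\rho s_k^2,\qquad g_{k+1}^Tv_k\ge-2\sigma s_k. \tag{2.1}$$

For any positive sequence $\{\gamma_k\}_{k\ge0}$ put

$$r_k=\frac{\gamma_{k+1}}{\gamma_k},\qquad \Lambda_k=\sum_{j=0}^{k-1}\log(2+r_j).$$

Note that $\Lambda_k\ge k\log2$. The first lemma is a normalized form of known identities [2], [14].

**Lemma 2.1.** *For any nonzero vectors $g_k$, the directions (1.3) satisfy $h_k^Tw_k=-1$, $w_0=-h_0$, and*

$$w_{k+1}=-h_{k+1}+\kappa_k\big(w_k-(h_{k+1}^Tw_k)h_{k+1}\big),\qquad \kappa_k=r_k-h_{k+1}^Th_k. \tag{2.2}$$

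The line search does not need a Lipschitz gradient. The summability below is the observation used in [3].

**Lemma 2.2.** *Under Assumption 1, Step 2 can always be carried out. Every run satisfies $\sum_ks_k^2\le(f(x_0)-\min f)/\rho$ and $\|y_k\|\to0$.*

The next estimate takes the place of the Zoutendijk condition. It quantifies the tendency of PRP directions to restart after short steps, noticed by Powell [12] and formalized by Gilbert and Nocedal [5]. Counting iterations by means of a logarithmic potential is in the spirit of Byrd and Nocedal [1].

**Lemma 2.3.** *For a run, let $t_k=\|w_k\|$ and $\omega_k=2(\|y_k\|+\sigma s_k)$. Then*

$$\gamma_k/t_k\le\|y_k\|+2\sigma s_k,\qquad 0\le\log t_k\le\Lambda_k, \tag{2.3}$$

*and for every $I\subset\{0,\dots,k-1\}$,*

$$\sum_{j\in I}\log\frac{\gamma_j}{\omega_j}\le\sum_{j<k,\ j\notin I}\log(2+r_j). \tag{2.4}$$

For the converse we correct gradients by bump functions with disjoint supports. This is a standard device, used for instance in [9].

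**Lemma 2.4.** *Let $F\in C^1(R^n)$, let $\{x_k\}$ be bounded with $F(x_k)$ strictly decreasing, and let $g_k$ be vectors with $g_k-\nabla F(x_k)\to0$. Then there is a coercive $f\in C^1(R^n)$ with $f(x_k)=F(x_k)$ and $\nabla f(x_k)=g_k$ for all $k$.*

We can now describe the possible gradient norms.

**Definition 2.5.** A bounded positive sequence $\{\gamma_k\}_{k\ge0}$ is *admissible* if

* **(C1)** there is a real sequence $\{a_k\}$ with $\sum_k(a_{k+1}-a_k)^2<\infty$ and $\gamma_k-a_k\to0$;
* **(C2)** $\displaystyle\lim_{k\to\infty}\frac1{\Lambda_k}\sum_{j=0}^{k-1}\gamma_j=0$.

**Theorem 2.6.** *Under Assumption 1 alone, in any dimension, the sequence $\{\|g_k\|\}$ of every run is admissible. In particular, (1.5) holds. If also $\Lambda_k=O(k)$, as happens when $\|g_{k+1}\|/\|g_k\|$ is bounded, then $k^{-1}\sum_{j<k}\|g_j\|\to0$.*

**Theorem 2.7.** *Let $n\ge3$ and let $\{\gamma_k\}$ be admissible. Then there are a coercive $f\in C^1(R^n)$, a point $x_0$ and stepsizes satisfying (1.4) for which Algorithm 1 gives*

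$$\|g_k\|=\gamma_k\quad\text{for every }k\ge0.$$

*Thus, for $n\ge3$, the gradient norm sequences of runs under Assumption 1 are exactly the admissible sequences.*

One consequence is that $\Lambda_k$ cannot be replaced by $k$ in (C2).

**Corollary 2.8.** *For $n\ge3$ there is a run on a coercive $C^1$ function such that $\|g_j\|=1$ for all but $O(\log^3k)$ of the indices $j<k$.*

Under both assumptions of [3], condition (C2) has a quantitative form.

**Corollary 2.9.** *Let Assumptions 1 and 2 hold, and put $B=4(L+\sigma)^2(f(x_0)-\min f)/\rho$. Let $\epsilon>0$, and suppose that exactly $N\ge1$ indices $j<k$ of a run satisfy $\|g_j\|\ge\epsilon$. Then*

$$N\log\frac{N\epsilon^2}{B}\le2\sum_{j<k,\ \|g_j\|<\epsilon}\log(2+r_j)\le2\Lambda_k. \tag{2.5}$$

*In particular, $\min_{j<k}\|g_j\|^2\le B/k$.*

Finally, neither the dimension nor the function class in Theorem 2.7 is an artifact of the proof.

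**Proposition 2.10.** *There is an admissible sequence that is not the gradient norm sequence of any run under Assumption 1 with $n\le2$, nor of any run under Assumptions 1 and 2 in any dimension.*

## 3 Proof of main results

Intervals of indices consist of integers, $\Delta b_k$ means $b_{k+1}-b_k$, and $e_1,e_2,\dots$ are the coordinate vectors.

**The proof of Lemma 2.1:**

We have $g_0^Td_0=-\gamma_0^2$. If $g_k^Td_k=-\gamma_k^2$, then (1.3) gives $\theta_{k+1}=1+\beta_{k+1}^{PRP}g_{k+1}^Td_k/\gamma_{k+1}^2$. Hence

$$d_{k+1}=-g_{k+1}+\beta_{k+1}^{PRP}\big(d_k-(h_{k+1}^Td_k)h_{k+1}\big),$$

and so $g_{k+1}^Td_{k+1}=-\gamma_{k+1}^2$. Since $\beta_{k+1}^{PRP}=r_k\kappa_k$, division by $\gamma_{k+1}$ gives (2.2). □

**The proof of Lemma 2.2:**

The set $\Omega$ is compact, so $f$ attains its minimum. The function $\phi(\alpha)=f(x_k+\alpha d_k)+\rho\alpha^2\|d_k\|^2$ tends to infinity with $\alpha$, and $\phi'(0)=-\gamma_k^2<0$. Its minimum over $[0,\infty)$ is therefore attained at some $\alpha>0$. The relations $\phi(\alpha)\le\phi(0)$ and $\phi'(\alpha)=0$ give (1.4), because $\rho<\sigma$.

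Summing the first inequality of (2.1) gives the bound on $\sum s_k^2$. The iterates lie in $\Omega$, where $g$ is uniformly continuous, so $\|y_k\|\to0$. □

**The proof of Lemma 2.3:**

By Lemma 2.1 and (2.1),

$$\gamma_k/t_k=-g_k^Tv_k=y_k^Tv_k-g_{k+1}^Tv_k\le\|y_k\|+2\sigma s_k.$$

Lemma 2.1 also gives $t_0=1$, $t_k\ge1$ and $t_{k+1}\le1+|\kappa_k|t_k$. Here $|\kappa_k|\le1+r_k$, and also $|\kappa_k|=|h_{k+1}^Ty_k|/\gamma_k\le\|y_k\|/\gamma_k$. Therefore

$$\frac{t_{k+1}}{t_k}\le\frac1{t_k}+|\kappa_k|\le\min\Big\{2+r_k,\ \frac{\omega_k}{\gamma_k}\Big\}.$$

Now $0\le\log t_k=\sum_{j<k}\log(t_{j+1}/t_j)$. Using the first bound for all $j$ completes (2.3). Using the second bound on $I$ and the first outside $I$ gives (2.4). □

**The proof of Lemma 2.4:**

For fixed $k$, the numbers $|F(x_j)-F(x_k)|$, $j\ne k$, are bounded away from zero. Thus $x_k$ has positive distance from the set of the other points. Choose pairwise disjoint closed balls with centers $x_k$ and radii $R_k\in(0,1]$. Let $\chi$ be smooth, supported in the unit ball, and equal to one near the origin. Put

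$$\psi_k(x)=\chi\big((x-x_k)/R_k\big)\,(g_k-\nabla F(x_k))^T(x-x_k).$$

Both $\sup|\psi_k|$ and $\sup\|\nabla\psi_k\|$ are at most $C\|g_k-\nabla F(x_k)\|$, where $C$ depends only on $\chi$. These bounds tend to zero and the supports are disjoint, so $\sum\psi_k$ and $\sum\nabla\psi_k$ converge uniformly. Hence $F+\sum\psi_k$ is $C^1$ and has the required values and gradients. Outside a ball containing all $x_k$ in its interior, join it to $\|x\|^2$ by a smooth cutoff. □

**The proof of Theorem 2.6:**

The function $G=\|g\|$ is continuous on the compact set $\Omega$, so $\Gamma=\sup_k\gamma_k$ is finite. For $i\ge1$ choose a function $G_i$ on $\Omega$, Lipschitz with some constant $L_i$, such that $|G_i-G|\le2^{-i}$. Choose $N_1<N_2<\cdots$ with $L_i^2\sum_{k\ge N_i}s_k^2\le2^{-i}$.

Put $a_k=0$ for $k<N_1$ and $a_k=G_i(x_k)$ for $N_i\le k<N_{i+1}$. Then $\gamma_k-a_k\to0$. On $[N_i,N_{i+1})$ we have $|\Delta a_k|\le L_is_k$, except that $2^{1-i}$ must be added at the last index. This proves (C1).

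Fix $\epsilon,M>0$. By Lemma 2.2 there is $J$ with $\omega_j\le\epsilon e^{-M}$ for $j\ge J$. Applying (2.4) to $I=\{j\in[J,k):\gamma_j\ge\epsilon\}$ gives $|I|\le\Lambda_k/M$. Hence

$$\frac1{\Lambda_k}\sum_{j<k}\gamma_j\le\frac{\epsilon}{\log2}+\frac{\Gamma J}{\Lambda_k}+\frac\Gamma M.$$

Let $k\to\infty$. Since $\epsilon$ and $M$ are arbitrary, (C2) follows.

If $\Lambda_k=O(k)$, then (C2) says that the arithmetic means of $\gamma_k$ tend to zero. An admissible sequence with positive lower limit would have bounded $r_k$, hence $\Lambda_k=O(k)$, and this is a contradiction. So every admissible sequence has lower limit zero. □

**The proof of Theorem 2.7:**

Suppose first that $\gamma_k\to0$. Take $F(x)=3\|x\|^2$, $x_k=(-1/2)^ke_1$ and $g_k=(-1)^k\gamma_ke_1$. By (2.2), $d_k=-g_k$, and $x_{k+1}-x_k$ is a positive multiple of $d_k$. Also $F(x_k)-F(x_{k+1})=s_k^2$ and $g_{k+1}^Td_k>0$. Lemma 2.4 finishes this case.

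From now on let $\gamma^*=\limsup\gamma_k>0$ and $\Gamma=\sup\gamma_k$. Recall that $\liminf\gamma_k=0$.

The iterates will move back and forth near the $e_1$-axis for the function

$$F(x)=(e_1^Tx)(e_2^Tx),$$

whose gradient at $Xe_1$ is $Xe_2$. Such motion is almost orthogonal to the gradient, so $\|w_k\|$ must stay large. While $\gamma_k$ is small we reverse the gradient at each step, which increases $\|w_k\|$. Condition (C2) will show that this gain pays for all the other steps.

In Steps 1–4, all statements concern sufficiently large indices.

*Step 1. A threshold.* With $a_k$ from (C1), put

$$\delta_k=k^{-1/4}+\sup_{j\ge k}|\gamma_j-a_j|+\Big(\sum_{j\ge k}(\Delta a_j)^2\Big)^{1/2}+\sup_{j\ge k}\frac1{\Lambda_j}\sum_{i<j}\gamma_i.$$

This sequence decreases to zero. Let $j(k)$ be the last index $j\le k$ with $\gamma_j\ge\gamma^*/2$, and put $\epsilon_k=\delta_{j(k)}^{1/4}$. Then $\epsilon_k$ is nonincreasing, tends to zero, and satisfies

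$$\epsilon_k\ge k^{-1/16},\qquad\delta_k\le\epsilon_k^4,\qquad|\Delta\gamma_k|\le2\epsilon_k^4,\qquad\sum_{j<k}\gamma_j\le\epsilon_k^4\Lambda_k. \tag{3.1}$$

Define

$$q_k=\min\{\gamma_k/\epsilon_k,4\},\qquad b_k=\max\{a_k,4\epsilon_k\},\qquad\bar\gamma_k=\max\{\gamma_k,4\epsilon_k\}.$$

If $\epsilon_{k+1}\ne\epsilon_k$, then $\gamma_{k+1}\ge\gamma^*/2$, so $\gamma_k,\gamma_{k+1},a_k,a_{k+1}$ all exceed $4\epsilon_k$. Treating this case and the case $\epsilon_{k+1}=\epsilon_k$ separately, we get

$$|\Delta q_k|\le\tfrac1{10},\qquad|\Delta b_k|\le|\Delta a_k|,\qquad|b_k-\bar\gamma_k|\le\delta_k,\qquad\Delta b_k=0\ \text{ if }q_k<2. \tag{3.2}$$

*Step 2. A piecewise monotone approximation.* Call $k$ a *drop* if $q_k=4$ and $\gamma_k-\gamma_{k+1}\ge k^{-2}$. The motion will be reversed only at drops.

If $k$ is not a drop, then $\Delta\bar\gamma_k\ge-k^{-2}$. Hence $b_l\ge b_j-3\delta_j$ whenever $j\le l$ and $[j,l)$ contains no drop. Since $\liminf b_k=0<\limsup b_k$, there are infinitely many drops, and $\sum|\Delta b_k|=\infty$.

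Take a large drop $c_1$. Let $c_{i+1}$ be the first drop $c\ge c_i+5$ with $\sum_{j=c_i}^{c-1}|\Delta b_j|\ge c_i^{-1/4}$. The Cauchy-Schwarz inequality gives $\sum_{c_1\le j<k}|\Delta b_j|=O(k^{1/2})$, so

$$\#\{i:c_i\le k\}=O(k^{3/4}). \tag{3.3}$$

Let $c'$ be the last drop in $[c_i,c_{i+1})$. By the choice of $c_{i+1}$, the variation of $b$ on $[c_i,c'+1]$ is at most $5\delta_{c_i}$. There is no drop in $[c'+1,c_{i+1})$. Therefore

$$b_l\ge b_j-8\delta_{c_i}\qquad(c_i\le j\le l\le c_{i+1}). \tag{3.4}$$

Put $b'_k=b_{c_i}$ on each $[c_i,c_i+4]$, and $b'_k=b_k$ elsewhere. Give $[c_i,c_{i+1}]$ the sign $+1$ if $b_{c_{i+1}}\ge b_{c_i}$, and the sign $-1$ otherwise. On this interval define

$$A_k=\begin{cases}\min\{b_{c_{i+1}},\ \max_{c_i\le j\le k}b'_j\}&\text{for the sign }+1,\\ \max\{b_{c_{i+1}},\ \min_{c_i\le j\le k}b'_j\}&\text{for the sign }-1.\end{cases}$$

Then $A$ agrees with $b$ at both endpoints, is monotone in the direction of the sign, and satisfies $|\Delta A_k|\le|\Delta b'_k|$. In particular, it is constant on $[c_i,c_i+4]$.

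Let $k\in[c_i,c_{i+1}]$. From (3.4) and $|b'_k-b_k|\le4\delta_{c_i}$ we get $A_k=b_k+O(\delta_{c_i})$. For the sign $-1$, this holds because (3.4) puts all values of $b$ on the interval within $8\delta_{c_i}$ of $b_{c_i}$. Moreover,

$$b_k\ge4\epsilon_{c_i}-8\delta_{c_i}\ge3\epsilon_{c_i},\qquad\sum_{j\ge k}(\Delta A_j)^2\le\sum_{j\ge c_i}(\Delta b'_j)^2\le5\delta_{c_i}^2.$$

Since $\delta_{c_i}\le\epsilon_{c_i}^4$, it follows that

$$A_k=(1+o(1))\bar\gamma_k,\qquad\sum_{j\ge k}(\Delta A_j)^2=o(A_k^2). \tag{3.5}$$

*Step 3. Blocks of iterations.* We partition $[c_1,\infty)$ into consecutive blocks $I_m=[k_m,k_{m+1})$ of three types.

* A *turning block* is a singleton $\{c_i\}$, $i\ge2$, at which the sign changes.
* A *resting block* comes from a maximal interval on which $q_k<2$, provided this interval has at least six elements. Delete its first two elements, and its last two or three so that an even number remains. These intervals are finite, because $q_{c_i}=4$.
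* The remaining indices are cut into *ordinary blocks* of two or three elements.

By (3.2), resting blocks are at distance at least 20 from every $c_i$. Every gap left by the first two types thus has at least two elements, so the ordinary blocks can be formed. An index that is not strictly between the first and last elements of a resting block is within distance four of an index with $q\ge2$. Hence

$$\gamma_k\ge\epsilon_k\quad\text{unless }k\text{ is strictly inside a resting block}. \tag{3.6}$$

For a block that is not turning, let $\zeta_m$ be the common sign of the intervals $[c_i,c_{i+1})$ that it meets. For a turning block put $\zeta_m=\zeta_{m-1}$. Thus $\zeta_{m+1}=-\zeta_m$ exactly when $I_m$ is turning. Set

$$\ell_m=|A_{k_{m+1}}-A_{k_m}|+k_m^{-2},\qquad X_m=A_{k_m}-\sum_{i\ge m}\zeta_ik_i^{-2}.$$

We have $\Delta A_k=0$ on turning and resting blocks, and the other blocks have at most three elements. Also $X_m-A_{k_m}=O(1/k_m)$. So (3.1) and (3.5) give

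$$X_{m+1}-X_m=\zeta_m\ell_m,\qquad X_m=(1+o(1))\bar\gamma_{k_m},\qquad\sum_{i\ge m}\ell_i^2=o(X_m^2). \tag{3.7}$$

A turning block $\{c_i\}$ is followed by an ordinary block, and $A$ is constant on $[c_i,c_i+4]$. Therefore

$$\ell_m=k_m^{-2}\quad\text{and}\quad\ell_{m+1}=k_{m+1}^{-2}\qquad\text{if }I_m\text{ is turning}. \tag{3.8}$$

*Step 4. A planar polygon.* Fix $\lambda\in(\rho,\sigma)$ and put

$$H_m=\lambda\sum_{i\ge m}\ell_i^2,\qquad z_m=X_me_1+\frac{H_m}{X_m}e_2.$$

The points $z_m$ are bounded, and $F(z_m)=H_m$. We have $z_{m+1}-z_m=\zeta_m\ell_m(e_1+S_me_2)$ with

$$S_m=-\frac{H_m}{X_mX_{m+1}}-\frac{\zeta_m\lambda\ell_m}{X_{m+1}}.$$

By (3.7), $X_{m+1}/X_m\to1$ and $S_m\to0$. Define the orthonormal vectors

$$u_m=\zeta_m\frac{e_1+S_me_2}{\sqrt{1+S_m^2}},\qquad\nu_m=\frac{e_2-S_me_1}{\sqrt{1+S_m^2}}.$$

The segment $[z_m,z_{m+1}]$ has length $(1+o(1))\ell_m$. Along it, $F$ falls by $\lambda\ell_m^2$ and has second derivative $2S_m/(1+S_m^2)=o(1)$ with respect to arc length. Hence

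$$\nabla F(z)^Tu_m=-(\lambda+o(1))\ell_m\quad\text{uniformly for }z\in[z_m,z_{m+1}]. \tag{3.9}$$

Apply this at $z_{m+1}$ to both adjacent segments, and use $\nabla F(z_{m+1})^T(e_1+Se_2)=H_{m+1}/X_{m+1}+X_{m+1}S$. Subtracting, and noting that $\nu_{m+1}^Tu_m=(1+o(1))\zeta_m(S_m-S_{m+1})$, we find

$$X_{m+1}\nu_{m+1}^Tu_m=-(\lambda+o(1))\ell_m+\zeta_m\zeta_{m+1}(\lambda+o(1))\ell_{m+1}.$$

The last term is positive unless $I_m$ is turning, and in that case $\ell_{m+1}\le\ell_m$. Since $\gamma_{k_{m+1}}\le(1+o(1))X_{m+1}$, in all cases

$$\gamma_{k_{m+1}}\nu_{m+1}^Tu_m\ge-(2\lambda+o(1))\ell_m. \tag{3.10}$$

For a turning block, the same identity together with (3.1) and (3.8) gives $|\nu_{m+1}^Tu_m|=O(k_m^{-31/16})$. Consequently

$$\nu_{m+1}^T\nu_m=1-o(k_m^{-2})\qquad\text{if }I_m\text{ is turning}. \tag{3.11}$$

*Step 5. The gradients.* We now choose unit vectors $h_k$ and put $g_k=\gamma_kh_k$. The directions $d_k=\gamma_kw_k$ are then given by (2.2).

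Let $m_0$ be large and $K=k_{m_0}$. Steps 1–4 do not depend on $m_0$, and neither do the bounds represented by $O(\cdot)$ and $o(\cdot)$ in Steps 5 and 6. So $m_0$ can be fixed large enough for all inequalities in these two steps. We shall arrange by induction that

$$h_{k_m}=\nu_m,\qquad w_{k_m}=\tau_{k_m}u_m-\nu_m,\qquad\tau_{k_m}\ge e^{k_m/4}\qquad(m\ge m_0). \tag{3.12}$$

We use the following case of (2.2). If $u\perp h_k$, $w_k=\tau u-h_k$ and $h_{k+1}=-h_k$, then

$$w_{k+1}=(1+r_k)\tau u-h_{k+1},\qquad h_{k+1}^Tw_k=1. \tag{3.13}$$

Let $Q_k=\prod_{j<k}(1+r_j)$. Multiplying $1+r\ge2\sqrt r$ by $1+r\ge(2+r)/2$ shows that $\log Q_k\ge\frac12\Lambda_k+\frac14\log(\gamma_k/\gamma_0)$. By (3.1) and (3.6),

$$\log Q_{k_m}\ge\big(\tfrac12-o(1)\big)\Lambda_{k_m}. \tag{3.14}$$

To start, take $h_0=-u_{m_0}$ and $h_k=(-1)^{K-k}\nu_{m_0}$ for $1\le k\le K$. Then $w_0=u_{m_0}$ and $w_1=r_0u_{m_0}-h_1$. Formula (3.13) gives $\tau_K=r_0Q_K/(1+r_0)$. Since $\frac12\log2>\frac14$, (3.14) yields (3.12) for $m=m_0$. We also have

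$$u_{m_0}^Td_k>0,\qquad g_{k+1}^Td_k\ge0\qquad(0\le k<K). \tag{3.15}$$

Assume (3.12) for some $m$. We first define the remaining $h_k$ in $I_m$ so that

$$w_k=\tau_ku_m+\xi_k\nu_m,\qquad|\xi_k|\le1,\qquad\tau_k\ge e^{k_m/5}\qquad(k\in I_m). \tag{3.16}$$

In a turning block there is nothing to choose. In a resting block put $h_{k+1}=-h_k$ whenever $k,k+1\in I_m$. Then $\tau_{k+1}=(1+r_k)\tau_k$ by (3.13), and the last vector $h_k$ of the block is $-\nu_m$.

In an ordinary block let $\eta=\epsilon_{k_m}$. By (3.1) and (3.6), $|r_k-1|\le2\eta^3$ on $I_m$. For $k+1=k_m+j\in I_m$, where $j$ is 1 or 2, put

$$h_{k+1}=-\mu u_m+\sqrt{1-\mu^2}\,\big(\cos(j\eta)\,\nu_m+\sin(j\eta)\,e_3\big),$$

with $\mu\in[0,\eta^2]$ to be chosen. Uniformly in $\mu$, we have $h_{k+1}^Th_k=\cos\eta+O(\eta^4)$, so $\kappa_k=(\frac12+o(1))\eta^2$.

At $\mu=0$ we have $|h_{k+1}^Tw_k|\le1$, so $\kappa_kh_{k+1}^Tw_k>-1$. At $\mu=\eta^2$ we have

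$$\kappa_kh_{k+1}^Tw_k\le\kappa_k(1-\eta^2\tau_k)<-1,$$

because $\eta\ge k_m^{-1/16}$ and $\tau_k\ge e^{k_m/5}$. By continuity we can choose $\mu$ with $\kappa_kh_{k+1}^Tw_k=-1$. Then (2.2) becomes

$$w_{k+1}=\kappa_kw_k,\qquad\eta^2/3\le\kappa_k\le1. \tag{3.17}$$

This is done at most twice, and $\eta^4e^{k_m/4}/9\ge e^{k_m/5}$. So (3.16) holds.

Now let $k$ be the last index of $I_m$, of any type, and put $h_{k+1}=\nu_{m+1}$. The vector $w_k$ lies in the plane of $e_1$ and $e_2$. Thus (2.2) gives $w_{k+1}=\tau_{k+1}u_{m+1}-\nu_{m+1}$, where

$$\tau_{k+1}=\kappa_k\,u_{m+1}^Tw_k=(1+o(1))\,\zeta_m\zeta_{m+1}\kappa_k\tau_k.$$

This number is positive in each of the three cases.

* In a resting block, $\zeta_m\zeta_{m+1}=1$ and $\kappa_k=r_k+\nu_{m+1}^T\nu_m=(1+o(1))(1+r_k)$.
* In an ordinary block, $\zeta_m\zeta_{m+1}=1$ and $\nu_{m+1}^Th_k\le\sqrt{1-(e_3^Th_k)^2}$. Hence $\kappa_k\ge(\frac12-o(1))\eta^2$.
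* In a turning block, $\zeta_m\zeta_{m+1}=-1$ and $k$ is a drop. By (3.11), $\kappa_k=r_k-1+o(k^{-2})\le-k^{-2}/(2\Gamma)$.

It remains to bound $\tau_{k_{m+1}}$ from below. The preceding estimates show that, for every $j\in[K,k_{m+1})$,

$$\frac{\tau_{j+1}}{(1+r_j)\tau_j}\ge\begin{cases}j^{-3}&\text{in a turning block},\\ \exp(-\gamma_j/\epsilon_j^2)&\text{otherwise}.\end{cases}$$

Indeed, in a turning block $r_j<1$, so the ratio is at least a fixed multiple of $j^{-2}$. In an ordinary block it is at least $\eta^2/9\ge\epsilon_j^2/9$. At the last index of a resting block it is at least $1/2$. In these two cases $\gamma_j/\epsilon_j^2\ge1/\epsilon_j$ by (3.6), which gives the claim. At the other resting indices the ratio equals one.

Multiply these inequalities and use (3.1), (3.3) and (3.14). For $k=k_{m+1}$ we obtain

$$\log\tau_k\ge\log\frac{r_0Q_k}{1+r_0}-\frac1{\epsilon_k^2}\sum_{j<k}\gamma_j-O(k^{3/4}\log k)\ge\big(\tfrac12-o(1)\big)\Lambda_k\ge\frac k4.$$

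This completes the induction.

*Step 6. The iterates for $k\ge K$.* By (3.16), $\|v_k-u_m\|\le e^{-k_m/5}$ on $I_m$. Put $s_k=\|z_{m+1}-z_m\|$ at the last index of $I_m$, and $s_k=k^{-5}$ at its other indices. The errors

$$E_m=\sum_{k\in I_m}s_kv_k-(z_{m+1}-z_m)$$

satisfy $\sum_{i\ge m}\|E_i\|=O(k_m^{-4})$. Define

$$x_K=z_{m_0}-\sum_{i\ge m_0}E_i,\qquad x_{k+1}=x_k+s_kv_k,\qquad\alpha_k=s_k/\|d_k\|.$$

Then $x_{k_m}=z_m-\sum_{i\ge m}E_i$, and the iterates are bounded.

Recall that $\ell_m\ge k_m^{-2}$. For $k\in I_m$, the segment $[x_k,x_{k+1}]$ therefore lies within $o(\ell_m)$ of $[z_m,z_{m+1}]$. Also $v_k=u_m+o(\ell_m)$ and $s_k\le(1+o(1))\ell_m$. As $\nabla F$ is Lipschitz, (3.9) gives

$$F(x_k)-F(x_{k+1})=(\lambda+o(1))\ell_ms_k\ge\rho s_k^2.$$

We check the second inequality of (2.1) in three cases.

* If $k$ is in a resting block and is not its last index, then $g_{k+1}^Tv_k>0$ by (3.13).
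* If $k$ is in an ordinary block and is not its last index, then $v_{k+1}=v_k$ by (3.17). Hence $g_{k+1}^Tv_k=-\gamma_{k+1}/\|w_{k+1}\|\ge-\Gamma e^{-k_m/5}\ge-2\sigma k^{-5}$.
* If $k$ is the last index of $I_m$, then (3.10) gives $g_{k+1}^Tv_k\ge-(2\lambda+o(1))\ell_m\ge-2\sigma s_k$, because $\lambda<\sigma$ and $s_k\ge\ell_m$.

Finally, (3.7) gives $\nabla F(x_k)=X_me_2+o(1)=\gamma_{k_m}e_2+o(1)$ on $I_m$. On resting blocks $\gamma_k<2\epsilon_k$, so both $g_k$ and $\nabla F(x_k)$ are $o(1)$. On the other blocks $h_k=e_2+o(1)$ and $\gamma_k=\gamma_{k_m}+o(1)$. Thus $g_k-\nabla F(x_k)\to0$.

*Step 7. The first iterates and the function.* Now $K$ is fixed. Apply Lemma 2.4 to $F$ and $\{x_k\}_{k\ge K}$, prescribing the gradient $-u_{m_0}$ at $x_K$ and the gradient $g_k$ at $x_k$ for $k>K$. Call the result $F_1$. For $k<K$ put $\alpha_k=\alpha$ and $x_k=x_K-\alpha\sum_{j=k}^{K-1}d_j$. By (3.15), for small $\alpha>0$,

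$$F_1(x_k)-F_1(x_{k+1})=\alpha\,u_{m_0}^Td_k+o(\alpha)\ge\rho\alpha^2\|d_k\|^2\qquad(k<K).$$

The second inequality of (2.1) also holds for these $k$, by (3.15).

Apply Lemma 2.4 once more, to $F_1$ and the full sequences $\{x_k\}_{k\ge0}$ and $\{g_k\}_{k\ge0}$. We obtain a coercive $C^1$ function $f$ with $\nabla f(x_k)=g_k$ for which every step satisfies (1.4). By Lemma 2.1 the directions are those of (1.3). So $\{x_k\}$ is a run with $\|g_k\|=\gamma_k$. A coercive function satisfies Assumption 1, and the last assertion of the theorem follows from Theorem 2.6. □

**The proof of Corollary 2.8:**

Let $a_k=\min\{1,\min_{i\ge10}|k-2^i|/i^2\}$. Put $\gamma_{2^i}=\exp(-4^i)$ for $i\ge10$, and $\gamma_k=a_k$ at all other indices. Since $\sum(\Delta a_k)^2=\sum_{i\ge10}2/i^2$, (C1) holds. For $2^i<k\le2^{i+1}$ we have $\Lambda_k\ge4^i-2\log i$. Hence $k/\Lambda_k\to0$, and (C2) holds. Only $O(\log^3k)$ indices $j<k$ have $\gamma_j\ne1$. Now apply Theorem 2.7. □

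**The proof of Corollary 2.9:**

Here $\omega_j\le2(L+\sigma)s_j$, so $\sum\omega_j^2\le B$. Let $I=\{j<k:\gamma_j\ge\epsilon\}$. The inequality of arithmetic and geometric means gives $\prod_{j\in I}\omega_j^2\le(B/N)^N$, and (2.5) follows from (2.4). For $\epsilon=\min_{j<k}\gamma_j$ we have $N=k$ and the middle sum in (2.5) is empty, so $k\epsilon^2\le B$. □

**The proof of Proposition 2.10:**

For $i\ge16$ let $p_i=\lfloor2^i/\sqrt i\rfloor$. Starting at $k=2^i$, let $a_k$ rise linearly from 0 to 1 in $p_i$ steps, stay at 1 for $p_i$ steps, and fall linearly to 0 in $p_i$ steps. Let $a_k=0$ elsewhere, and put $\gamma_k=\max\{a_k,1/(k+1)\}$.

We have $\sum(\Delta a_k)^2=\sum2/p_i<\infty$ and $\sum_{j<k}\gamma_j=o(k)$, so the sequence is admissible. On $[2^i,2^{i+1}]$ it increases only during one climb, from a value at least $2^{-i-1}$ to 1. Hence $\Lambda_k\le k\log3+O(\log^2k)$. In particular,

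$$\frac{p_i\log p_i}{\Lambda_{2^{i+1}}}\to\infty. \tag{3.18}$$

Under Assumptions 1 and 2, a run with these norms would contradict (2.5) with $\epsilon=1$ and $k=2^{i+1}$. If $n=1$, then $t_k=1$, so (2.3) and Lemma 2.2 force $\gamma_k\to0$, which is false.

Suppose that $n=2$ and that a run under Assumption 1 has these norms. Let $P=[2^i+p_i,\,2^i+2p_i)$ with $i$ large. Below, $C$ denotes constants independent of $i$. Write $w_k=\tau_kh_k^\perp-h_k$, where $\perp$ denotes rotation by $\pi/2$. Let $\vartheta_k$ be the signed angle from $h_k$ to $h_{k+1}$. For $k\in P$ we have $\gamma_k=\gamma_{k+1}=1$, and (2.2) and (2.1) become

$$\tau_{k+1}=(1-\cos\vartheta_k)(\tau_k\cos\vartheta_k+\sin\vartheta_k),\qquad\tau_k\sin\vartheta_k-\cos\vartheta_k\ge-2\sigma s_kt_k.$$

By Lemma 2.2 and (2.3), $\vartheta_k\to0$ and $|\tau_k|,|\tau_{k+1}|\to\infty$, uniformly on $P$ as $i\to\infty$. The first relation shows that $\tau_k$ keeps its sign on $P$, and we choose the orientation that makes it positive. The two relations then give

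$$\tau_{k+1}\le|\vartheta_k|\tau_k,\qquad\vartheta_k\ge-Cs_k\qquad(k\in P). \tag{3.19}$$

The path length $D=\sum_{k\in P}s_k$ is at most $C\sqrt{p_i}$ by Lemma 2.2. Choose $\delta>0$ such that $\|g(x)-g(y)\|\le1$ whenever $x,y\in\Omega$ and $\|x-y\|\le\delta$. Cut the path, at iterates, into at most $C(1+D)$ pieces of length at most $\delta$. On each piece $h_k$ stays within the angle $\pi/3$ of its initial value. So $|\sum_{k\in P}\vartheta_k|\le C(1+D)$.

Together with (3.19), this gives $\sum_{k\in P}|\vartheta_k|\le C\sqrt{p_i}$. By (2.3), (3.19) and the inequality of arithmetic and geometric means,

$$1\le\tau_{2^i+2p_i}\le\exp(\Lambda_{2^{i+1}})\,\big(C/\sqrt{p_i}\big)^{p_i}.$$

This contradicts (3.18). □

## 4 Final Remarks

For $C^1$ functions with a bounded level set, the gradient norms of Algorithm 1 are bounded and satisfy (C1) and (C2). This contains the theorem of [3] and needs no Lipschitz condition. For $n\ge3$ these are the only restrictions, and they do not depend on $n$, $\rho$ or $\sigma$.

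The converse uses the freedom to take any stepsize allowed by (1.4), so a particular line search routine may produce fewer sequences. Proposition 2.10 shows that the attainable set is strictly smaller in the plane, and also for Lipschitz gradients. We have not determined it in those two cases. The same question can be asked for the other conjugate gradient methods surveyed in [7].
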